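\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\basin}{\operatorname{basin}}
\newcommand{\Ar}{\mathcal A}
\newcommand{\Cost}{\mathcal C}
\title{Basin Areas and Failure Exponents\\
for Exponential Weights with Sampled Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two players run exponential weights with a constant step size $\epsilon$, each
updating against the action that the other has sampled. We ask how likely they
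are to miss the strict equilibrium predicted by replicator dynamics. Suppose that
neither target action is weakly dominant and that play starts in Hirota's capture
region. In every such bimatrix game, the failure probability is at most
$\exp(-(\Ar+o(1))/(\omega\epsilon))$ as $\epsilon\to0$. Here $\omega$ is an
explicit payoff difference, and $\Ar$ is the area, in log-ratio coordinates, of the
part of the capture region below and to the left of the initial state. This
exponent is exact in two-action coordination games with an exact potential, which
include the symmetric ones. For nondegenerate two-player exact potential games of
any size, we determine the exponent with which each strict equilibrium is selected
from any interior state. It is an infimum over finitely many parameters, because
the cheapest fluctuations consist of two noiseless replicator orbits with their
partners exchanged. In pure coordination with unit payoffs and a common initial
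strategy, the failure exponent is the squared log ratio of the two largest initial
probabilities, provided that they differ.
\end{abstract}

\section{Introduction}
A basin of attraction predicts the outcome of learning when each player sees the
opponent's mixed strategy. If the players see only sampled actions, a run of
unlikely draws can overturn the prediction from any interior state. States in the
same basin therefore differ in how safe they are. Hirota \cite{Hirota} constructs
a payoff-based certificate $E$ whose positivity guarantees that replicator
dynamics converge to a given strict equilibrium, even when one player must
compensate for the other. The \emph{capture region} $\{E>0\}$ is described by a set
in a plane of log ratios. We ask which feature of this planar set measures safety
under sampling. Natural candidates are the value of $E$ and the distance to the
boundary. The answer turns out to be an area.

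\paragraph{Contributions.}
\begin{enumerate}
\item \emph{An area certificate.} Consider any bimatrix game and any strict pure
target in which neither action is weakly dominant. For initial states in the
capture region, the failure exponent is at least $\Ar/\omega$
(Theorem~\ref{thm:area}). The theorem includes an explicit bound for a fixed step
size and an infinite horizon.
\item \emph{Sharpness.} In two-action coordination games, the exponent lies
between $\Ar/\omega_r$ and $\Ar/\omega_c$, where $\omega_r,\omega_c$ are the two
players' cross differences of payoffs. These agree precisely when the game has an
exact potential (Theorem~\ref{thm:two}).
\item \emph{Exact exponents with any number of actions.} In a two-player exact
potential game, the cheapest way to produce given action counts is unique. Each
player follows a noiseless replicator orbit against an opponent with a modified
initial strategy (Proposition~\ref{prop:crossed}). For nondegenerate games, this
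gives the selection exponent of every strict equilibrium
(Theorem~\ref{thm:potential}). Section~\ref{sec:example} evaluates the failure
exponent for pure coordination with unit payoffs and a common initial strategy.
\end{enumerate}

\paragraph{Related work.}
The closest statement is \cite[Remark~A.2]{Hirota}. For a class of bounded noises
that includes ours, it outlines a bound $C\exp(-c'/\epsilon)$ on the capture
region, with unspecified constants and no lower bound. We take the envelopes and
the certificate from that paper. For two actions, the basin boundary goes back to
Zhang and Hofbauer \cite{ZH} and to Panageas and Piliouras \cite{PP}.
Cohen, H\'eliou and Mertikopoulos \cite[Theorem~4]{CHM} prove that noisy
exponential weights with square-summable steps converge with high probability from
a neighbourhood of a strict equilibrium. Stochastic stability under regularized
learning is characterized in \cite{GVM} and \cite[Theorem~3]{CLM}. Bailey,
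Nagarajan and Piliouras \cite{BNP} study our learning rule in zero-sum games. These
results do not identify the exponent of a selection probability.

Relative-entropy costs of paths, and the change of measure in
Lemma~\ref{lem:lower}, are standard in large deviations \cite{DE,FW}. Exit problems
for population dynamics are studied in \cite{SS,HR}, and for reinforcement learning
with discounted memory in \cite{NS}. For logit choice in potential games, Sandholm
and Staudigl \cite[Section~4.2]{SS} show that the cost of leaving a stable rest
point is a drop in the logit potential. Our process never discounts past payoffs,
so failure has no stationary starting point and its cost depends on the initial
state. To our knowledge, the area formula and the splitting into two orbits are
new. The identity in Proposition~\ref{prop:crossed} is analogous to Csisz\'ar's
Pythagorean identity \cite{Csiszar}. One step of Appendix~\ref{sec:lock} adapts the
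fictitious-play argument of Monderer and Shapley \cite{MS}.

\section{An area certificate for sampled play}\label{sec:area}
This section attaches an area to each point of the capture region and turns it into
a supermartingale that controls the failure probability (Theorem~\ref{thm:area}).

Let $I,J$ be finite action sets with at least two elements, with simplices
$\Delta_I,\Delta_J$, and let $A,B\in\mathbb R^{I\times J}$ be the payoff matrices.
The replicator equations
\[
 \dot p_i=p_i((Aq)_i-p^\top Aq),\qquad \dot q_j=q_j((B^\top p)_j-p^\top Bq)
\]
define a flow $\phi_\tau$ on $\Delta_I\times\Delta_J$ that preserves supports. For a
strict pure Nash equilibrium $s$, let $\basin(s)$ be the set of interior states whose
orbits converge to $s$. It contains all interior states near $s$.

Fix an interior initial state $(p^0,q^0)$ and a step size $\epsilon>0$. At step
$n\ge0$, the players independently draw $i_n\sim p(n)$ and $j_n\sim q(n)$ and set
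\begin{equation}\label{eq:hedge}
 p_i(n+1)\propto p_i(n)e^{\epsilon A_{ij_n}},\qquad
 q_j(n+1)\propto q_j(n)e^{\epsilon B_{i_nj}}.
\end{equation}
Write $\Pr(\to s)$ for the probability that $(p(n),q(n))$ converges to $s$. Given a
strict pure equilibrium $(t,u)$, called the target, the \emph{failure probability} is
\[
 f_\epsilon=1-\Pr(\to(t,u)).
\]
The letters $c,C$ without subscripts denote positive constants that may change from
line to line.

\paragraph{Envelopes.}
For $k\ne t$ and $l\ne u$, put $c_{kj}=A_{tj}-A_{kj}$ and $d_{li}=B_{iu}-B_{il}$.
In this section we assume that \emph{neither $t$ nor $u$ is weakly dominant}, that is,
some $c_{kj}$ and some $d_{li}$ are negative. Define the positive constants
\begin{gather*}
 m_0=\min_{k\ne t,\,l\ne u}\min\{c_{ku},d_{lt}\},\qquad
 M=\max_{k,j,l,i}\max\{|c_{kj}|,|d_{li}|\},\\
 \omega_r=\max_{k\ne t,\,l\ne u}(c_{ku}-c_{kl}),\qquad
 \omega_c=\max_{k\ne t,\,l\ne u}(d_{lt}-d_{lk}),\qquad
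 \omega=\max\{\omega_r,\omega_c\}.
\end{gather*}
For arbitrary real shifts $\kappa_k,\mu_l$, let
\[
 \xi_k=\log(p_t/p_k)-\kappa_k,\quad \eta_l=\log(q_u/q_l)-\mu_l,\qquad
 X=\min_{k\ne t}\xi_k,\quad Y=\min_{l\ne u}\eta_l.
\]
One step of \eqref{eq:hedge} adds $\epsilon c_{kj_n}$ to $\xi_k$ and
$\epsilon d_{li_n}$ to $\eta_l$. The envelopes of \cite{Hirota}, with all nontarget
actions selected, are
\[
 F(y)=\min_{k\ne t}\ \inf_{q:\,Y(q)\ge y}\sum_jc_{kj}q_j,\qquad
 G(x)=\min_{l\ne u}\ \inf_{p:\,X(p)\ge x}\sum_id_{li}p_i.
\]
They are nondecreasing and bounded in absolute value by $M$. By
\cite[Lemma~2.1]{Hirota}, $F$ is the minimum of the finitely many functions
\[
 g(y)=\frac{c_{ku}+\sum_{l\in J'}c_{kl}e^{-\mu_l-y}}{1+\sum_{l\in J'}e^{-\mu_l-y}},
 \qquad k\ne t,\quad J'\subseteq J\setminus\{u\}.
\]
Thus $F(-\infty)<0$ and $F(+\infty)\ge m_0$. Each of these functions satisfies
$g'=(c_{ku}-g)/(1+\sum_{l\in J'}e^{-\mu_l-y})$. Hence $F$ is Lipschitz, and its slope
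is bounded away from zero on every compact interval on which $F<m_0$. The same holds
for $G$.

\paragraph{The boundary and the area.}
For $0\le\delta<m_0$, the functions $G-\delta$ and $F-\delta$ have unique zeros
$X_\delta$ and $Y_\delta$. Set
\[
 \Gamma_\delta(x)=\int_{X_\delta}^x|G-\delta|,\qquad
 \Lambda_\delta(y)=\int_{Y_\delta}^y|F-\delta|,\qquad
 h_\delta(x)=\Lambda_\delta^{-1}(-\Gamma_\delta(x)).
\]
We omit the subscript of a function when $\delta=0$. The certificate of
\cite{Hirota}, with its smallest base points, is $E=\Gamma(X)+\Lambda(Y)$. So the
capture region is $\{Y>h(X)\}$, and it lies in $\basin(t,u)$
\cite[Theorem~2.2]{Hirota}. A positive $\delta$ will absorb the error caused by
discrete time.

The map $h_\delta$ is a decreasing homeomorphism of $\mathbb R$. By the slope bounds,
$|G(x)-\delta|$ is comparable to $\min\{|x-X_\delta|,1\}$, and hence to
$\min\{|\Gamma_\delta(x)|^{1/2},1\}$. The same applies to $F$ and $\Lambda_\delta$. It
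follows that $|h_\delta'(x)|=|G(x)-\delta|/|F(h_\delta(x))-\delta|$ is bounded above
and away from zero for $x\ne X_\delta$. Let $L_\delta\ge1$ be a Lipschitz constant for
both $h_\delta$ and $h_\delta^{-1}$. Define
\begin{equation}\label{eq:area}
 \Ar_\delta(x,y)=\int_{h_\delta^{-1}(y)}^x\bigl(y-h_\delta(z)\bigr)\,dz.
\end{equation}
For a state in the capture region, this means
\[
 \Ar(X,Y)=\operatorname{area}\{(x,y):x\le X,\ y\le Y,\ \Gamma(x)+\Lambda(y)>0\}.
\]

\begin{lemma}\label{lem:geometry}
Put $w=y-h_\delta(x)$ and $v=x-h_\delta^{-1}(y)$. Then $w,v$ have the same sign,
$\nabla\Ar_\delta(x,y)=(w,v)$, and $0\le\Ar_\delta(x,y)\le L_\delta\min\{w^2,v^2\}$.
Moreover, for all real $z,z'$,
\begin{gather}
 \Ar_\delta(x+z,y+z')\ge\Ar_\delta(x,y)+wz+vz'+zz',\label{eq:convex}\\
 \int_{y-w}^yF+\int_{x-v}^xG=\delta(w+v).\label{eq:balance}
\end{gather}
\end{lemma}
\begin{proof}
Since $w=h_\delta(x-v)-h_\delta(x)$, the numbers $w,v$ have the same sign and differ by
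a factor of at most $L_\delta$. Formula \eqref{eq:area} gives $0\le\Ar_\delta\le wv$.
It also gives the gradient, because the integrand vanishes at the lower limit. The
function $\Ar_\delta(x,y)-xy$ has gradient $(-h_\delta(x),-h_\delta^{-1}(y))$, so it is
convex. This proves \eqref{eq:convex}. Finally, $|\Lambda_\delta|$ is a primitive of
$F-\delta$, and $|\Gamma_\delta|$ is a primitive of $G-\delta$. Therefore
\[
 \int_{y-w}^y(F-\delta)=|\Lambda_\delta(y)|-|\Gamma_\delta(x)|=-\int_{x-v}^x(G-\delta).
 \qedhere
\]
\end{proof}

The envelopes were defined to bound expected payoff differences. Their integrals also
bound exponential moments.

\begin{lemma}\label{lem:tilt}
If $Y(q)\ge y$, $w\ge0$ and $k\ne t$, then
\[
 \log\sum_jq_je^{-wc_{kj}/\omega}\le-\frac1\omega\int_{y-w}^yF.
\]
The corresponding bound holds for $p$, $d_{li}$ and $G$.
\end{lemma}
\begin{proof}
For $z\ge0$, let $q^z_j\propto q_je^{-zc_{kj}/\omega}$. Passing from $q$ to $q^z$ lowers
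$\eta_l$ by $z(c_{ku}-c_{kl})/\omega\le z$. Hence $Y(q^z)\ge y-z$, and
\[
 \frac{d}{dz}\log\sum_jq_je^{-zc_{kj}/\omega}
 =-\frac1\omega\sum_jc_{kj}q^z_j\le-\frac{F(y-z)}\omega.
\]
Integrate over $0\le z\le w$.
\end{proof}

\paragraph{Idea of the construction.}
To first order, one step multiplies $\exp(-\Ar/(\omega\epsilon))$ by two independent
exponential factors, with rates $w$ and $v$. By Lemma~\ref{lem:tilt}, their means are
controlled by the integrals of $F$ and $G$ along the vertical and horizontal segments
from the current point to the boundary. By \eqref{eq:balance}, these integrals cancel.
The area appears because its partial derivatives are the lengths of the two segments.

\begin{theorem}\label{thm:area}
Suppose that neither target action is weakly dominant, and let $X,Y,E$ refer to the
initial state. If $E>0$, then
\begin{equation}\label{eq:exponent}
 \liminf_{\epsilon\to0}\,(-\epsilon\log f_\epsilon)\ \ge\ \frac{\Ar(X,Y)}\omega\ \ge\
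 \frac{E^2}{2\omega M^2}.
\end{equation}
More precisely, let $\epsilon>0$, $0<\delta<m_0$ and
$r\ge\epsilon M\max\{M/\delta,1+L_\delta\}$, and put
$r'=\epsilon\omega r^{-1}\log\max\{|I|,|J|\}$. If $Y-r'>h_\delta(X-r')$, then
\begin{equation}\label{eq:finite}
 f_\epsilon\le\exp\left(-\frac{\Ar_\delta(X-r',Y-r')-L_\delta r^2}{\omega\epsilon}\right).
\end{equation}
\end{theorem}
\begin{proof}
We first prove \eqref{eq:finite}. With $\lambda=r/(\omega\epsilon)$, replace the two
minima by
\[
 x_n=-\frac1\lambda\log\sum_{k\ne t}e^{-\lambda\xi_k(n)},\qquad
 y_n=-\frac1\lambda\log\sum_{l\ne u}e^{-\lambda\eta_l(n)}.
\]
Then $X(n)-r'\le x_n\le X(n)$, and $x_{n+1}-x_n$ lies between the smallest and largest
of the numbers $\epsilon c_{kj_n}$. The same holds for $y_n$, with $Y(n)$ and
$\epsilon d_{li_n}$. Let $w_n,v_n$ be the quantities of Lemma~\ref{lem:geometry} at
$(x_n,y_n)$, and set
\[
 \nu=\inf\{n:\min\{w_n,v_n\}<r\},\qquad
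 U_n=\exp\bigl(-\Ar_\delta(x_n,y_n)/(\omega\epsilon)\bigr).
\]
Let $n<\nu$. The weights $\pi_k=e^{-\lambda(\xi_k(n)-x_n)}$ sum to one. Since
$w_n/r\ge1$, Jensen's inequality gives
\[
 e^{-w_n(x_{n+1}-x_n)/(\omega\epsilon)}
 =\Bigl(\sum_k\pi_ke^{-rc_{kj_n}/\omega}\Bigr)^{w_n/r}
 \le\sum_k\pi_ke^{-w_nc_{kj_n}/\omega}.
\]
Lemma~\ref{lem:tilt}, with $y=y_n$, bounds the conditional mean of the right-hand side.
The increment of $y_n$ is treated in the same way, and the two increments are
conditionally independent. Write $\mathbb E_n$ for expectation given the draws before
step $n$. By \eqref{eq:convex} and \eqref{eq:balance},
\begin{equation}\label{eq:super}
 \frac{\mathbb E_nU_{n+1}}{U_n}
 \le\exp\frac{\epsilon M^2-\delta(w_n+v_n)}\omega\le e^{-\epsilon M^2/\omega},
\end{equation}
where the last step uses $\delta r\ge\epsilon M^2$.

Initially $w_0,v_0>0$, and one step changes each of them by at most
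$(1+L_\delta)\epsilon M\le r$. On $\{\nu<\infty\}$ we therefore have
$0\le\min\{w_\nu,v_\nu\}<r$, and so $\Ar_\delta(x_\nu,y_\nu)\le L_\delta r^2$. Above the
graph of $h_\delta$, the area increases in both arguments, so
$\Ar_\delta(x_0,y_0)\ge\Ar_\delta(X-r',Y-r')$. Optional stopping now bounds
$\Pr(\nu<\infty)$ by the right-hand side of \eqref{eq:finite}.

It remains to show that play converges to the target almost surely on $\{\nu=\infty\}$.
Here $\epsilon$ is fixed. By \eqref{eq:super}, the process $e^{n\epsilon M^2/\omega}U_n$
stopped at $\nu$ is a nonnegative supermartingale, so it is almost surely bounded. Thus
$\Ar_\delta(x_n,y_n)\ge cn$ for large $n$. The number $z_n=\max\{x_n,y_n\}$ is bounded
below, because $z_n>h_\delta(z_n)$. Also
$\Ar_\delta(x_n,y_n)\le\Ar_\delta(z_n,z_n)\le C(1+z_n^2)$. Hence $z_n\ge c\sqrt n$
eventually.

The event $\{x_n\ge n^{1/3},\ i_n\ne t\}$ has probability at most $Ce^{-n^{1/3}}$, and so
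does $\{y_n\ge n^{1/3},\ j_n\ne u\}$. By the Borel--Cantelli lemma, only finitely many of
these events occur. Take $n$ large. If both coordinates are at least $n^{1/3}$, both
increase by at least $\epsilon m_0$. Otherwise, the player with the larger coordinate
plays the target action. The smaller coordinate then increases by at least
$\epsilon m_0$ and remains the smaller one. In either case $\min\{x_n,y_n\}$ gains at
least $\epsilon m_0$. So $X(n),Y(n)\to\infty$, which proves \eqref{eq:finite}.

As $\delta\to0$, the maps $h_\delta^{\pm1}$ converge locally uniformly to $h^{\pm1}$. For
the first inequality in \eqref{eq:exponent}, take $r=\sqrt\epsilon$ and let
$\epsilon\to0$ and then $\delta\to0$. For the second, the map
$(x,y)\mapsto(\Gamma(x),\Lambda(y))$ has Jacobian at most $M^2$ and sends the set of area
$\Ar(X,Y)$ onto a right triangle with legs of length $E$.
\end{proof}

\section{How sharp is the area certificate?}\label{sec:sharp}
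This section bounds the failure probability from below by exhibiting fluctuations that
cause failure. With two actions and an exact potential, the two bounds meet.

\paragraph{Plans and their costs.}
A \emph{plan} is a piecewise continuous map
$(\alpha,\beta):[0,T]\to\Delta_I\times\Delta_J$. It prescribes the frequencies with which
actions are drawn. Its \emph{counts} are $a(\tau)=\int_0^\tau\alpha$ and
$b(\tau)=\int_0^\tau\beta$. Its \emph{state} and its \emph{cost} are
\begin{gather*}
 p_i(\tau)\propto p^0_ie^{(Ab(\tau))_i},\qquad
 q_j(\tau)\propto q^0_je^{(B^\top a(\tau))_j},\\
 \Cost(\alpha,\beta)=\int_0^T\bigl[\KL(\alpha\|p)+\KL(\beta\|q)\bigr]\,d\tau,
\end{gather*}
where $\KL$ is relative entropy. Any plan can be prolonged at no cost by taking
$(\alpha,\beta)=(p,q)$, so that the state follows $\phi$. Let $V(s)$ be the infimum of the
costs of plans, of any length, whose final state lies in $\basin(s)$.

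\begin{lemma}\label{lem:lower}
For every bimatrix game and strict pure equilibrium $s$,
\[
 \limsup_{\epsilon\to0}\,(-\epsilon\log\Pr(\to s))\le V(s).
\]
\end{lemma}
\begin{proof}
Take a plan of cost $\Cost$ that ends in $\basin(s)$, and let $R>0$. Prolong the plan at
no cost until all log ratios in favour of $s$ exceed $R$. Let $T$ be its new length and
$N=\lfloor T/\epsilon\rfloor$. Let $\Pr'$ be the law under which the draws
$i_n\sim\alpha(n\epsilon)$ and $j_n\sim\beta(n\epsilon)$, $n<N$, are all independent, while
the state is still updated by \eqref{eq:hedge}. By Kolmogorov's maximal inequality, the
state at step $n$ differs from the plan's state at time $n\epsilon$ by $o(1)$, uniformly
in $n\le N$, in $\Pr'$-probability. Since $z\log^2z$ is bounded on $(0,1]$, Chebyshev's
inequality then gives
\[
 \epsilon\sum_{n<N}\log
 \frac{\alpha_{i_n}(n\epsilon)\,\beta_{j_n}(n\epsilon)}{p_{i_n}(n)\,q_{j_n}(n)}
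 \longrightarrow\Cost
\]
in $\Pr'$-probability. The sum is the log-likelihood ratio of $\Pr'$ to $\Pr$. So, with
$\Pr$-probability at least $e^{-(\Cost+o(1))/\epsilon}$, all log ratios in favour of $s$
exceed $R$ at step $N$. While $s$ is played, they grow by at least $c\epsilon$ per step.
The conditional probability that $s$ is then played forever is at least
\[
 \prod_{n\ge0}(1+Ce^{-R-c\epsilon n})^{-2}\ge\exp(-Ce^{-R}/\epsilon).
\]
Let $\epsilon\to0$ and then $R\to\infty$.
\end{proof}

\paragraph{Two-action coordination games.}
Let $I=\{t,k\}$ and $J=\{u,l\}$, with $(t,u)$ and $(k,l)$ both strict, and take zero
shifts. Then $\basin(t,u)=\{E>0\}$ and $\basin(k,l)=\{E<0\}$
\cite[Proposition~7.1]{Hirota}. So $\Ar(X,Y)$ is the area of the part of the basin itself
that lies below and to the left of the initial state. The game has an exact potential if
and only if $\omega_r=\omega_c$, which holds in particular when $B=A^\top$.

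\begin{theorem}\label{thm:two}
In a two-action coordination game, every initial state in $\basin(t,u)$ satisfies
\[
 \frac{\Ar(X,Y)}{\max\{\omega_r,\omega_c\}}
 \le\liminf_{\epsilon\to0}\,(-\epsilon\log f_\epsilon)
 \le\limsup_{\epsilon\to0}\,(-\epsilon\log f_\epsilon)
 \le\frac{\Ar(X,Y)}{\min\{\omega_r,\omega_c\}}.
\]
If the game has an exact potential, then
$f_\epsilon=\exp\bigl(-(\Ar(X,Y)+o(1))/(\omega\epsilon)\bigr)$.
\end{theorem}
\begin{proof}
The first inequality is Theorem~\ref{thm:area}. For the last, write
$\sigma(y)=1/(1+e^{-y})$, so that $F=c_{kl}+\omega_r\sigma$ and $G=d_{lk}+\omega_c\sigma$.
If $\beta$ and $q$ have log ratios $y'$ and $y$, then
\[
 \omega_r\KL(\beta\|q)=\omega_r\int_{y'}^y(\sigma(z)-\sigma(y'))\,dz
 =\int_{y'}^yF-(y-y')F(y').
\]
The same identity holds for the row player, with $\omega_c$ and $G$.

When the state has log ratios $(x,y)$, let $\beta$ have log ratio $h(x)$ and let $\alpha$
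have log ratio $h^{-1}(y)$. Thus each player faces the opponent who would place the pair
exactly on the basin boundary. The state obeys
\[
 \dot x=F(h(x)),\qquad \dot y=G(h^{-1}(y)).
\]
These velocities have the signs of $X_0-x$ and $Y_0-y$, so $(x,y)\to(X_0,Y_0)$. By
\eqref{eq:balance} with $\delta=0$,
\[
 \omega_r\KL(\beta\|q)+\omega_c\KL(\alpha\|p)=-w\dot x-v\dot y=-\frac{d}{d\tau}\Ar(x,y).
\]
The cost up to any time is therefore at most $\Ar(X,Y)/\min\{\omega_r,\omega_c\}$. Given a
small $\rho>0$, follow this plan for a sufficiently long time and then play $(k,l)$ for
time $\rho$. The additional cost is $O(\rho)$, and the final state has $x<X_0$ and
$y<Y_0$. It thus lies in $\basin(k,l)$. Apply Lemma~\ref{lem:lower} and let $\rho\to0$.
\end{proof}

\section{Extension to potential games with many actions}\label{sec:potential}
In the preceding proof, the points $(x,h(x))$ and $(h^{-1}(y),y)$ both move along
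replicator orbits. This section shows that such a splitting holds in every two-player
exact potential game, and derives the exact selection exponents
(Theorem~\ref{thm:potential}).

Neither $\phi$ nor \eqref{eq:hedge} changes when both payoff matrices are replaced by an
exact potential, so we take $B=A$. No assumption on weak dominance is made here. For
$(\alpha^0,\beta^0)\in\Delta_I\times\Delta_J$ and $T>0$, define
\begin{equation}\label{eq:crossed}
 (p(\tau),\beta(\tau))=\phi_\tau(p^0,\beta^0),\qquad
 (\alpha(\tau),q(\tau))=\phi_\tau(\alpha^0,q^0),\qquad 0\le\tau\le T.
\end{equation}
We call $(\alpha,\beta)$ a \emph{crossed plan}. Its state is $(p,q)$, which takes one
player from each orbit.

\paragraph{Separation of the cost.}
Introduce the convex functions
\[
 \psi(b)=\log\sum_ip^0_ie^{(Ab)_i},\qquad \chi(a)=\log\sum_jq^0_je^{(A^\top a)_j}.
\]
Along any plan, $\KL(\alpha\|p)=\KL(\alpha\|p^0)-\alpha^\top Ab+\psi(b)$ and
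$\KL(\beta\|q)=\KL(\beta\|q^0)-a^\top A\beta+\chi(a)$. The two bilinear terms add up to the
derivative of $-a^\top Ab$. Hence
\begin{equation}\label{eq:split}
 \Cost(\alpha,\beta)=\int_0^T\bigl[\KL(\alpha\|p^0)+\chi(a)\bigr]d\tau
 +\int_0^T\bigl[\KL(\beta\|q^0)+\psi(b)\bigr]d\tau-a(T)^\top Ab(T).
\end{equation}
Once the final counts are fixed, the choices of $\alpha$ and $\beta$ are separate convex
problems.

\begin{proposition}[Optimality of crossed plans]\label{prop:crossed}
Let $B=A$ and $T>0$. Every point of $T\Delta_I\times T\Delta_J$ is the pair of final counts
of exactly one crossed plan $(\alpha^*,\beta^*)$ of length $T$. Let $(p^*,q^*)$ be its
state. Every plan $(\alpha,\beta)$ with the same final counts satisfies
\begin{equation}\label{eq:pyth}
 \Cost(\alpha,\beta)-\Cost(\alpha^*,\beta^*)=\int_0^T\bigl[\KL(\alpha\|\alpha^*)
 +\KL(\beta\|\beta^*)+\KL(p^*\|p)+\KL(q^*\|q)\bigr]d\tau.
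\end{equation}
\end{proposition}
\begin{proof}
In \eqref{eq:crossed}, the map $\beta^0\mapsto b(T)/T$ is continuous and sends each face of
$\Delta_J$ into itself. Such a map is onto, by a standard consequence of Brouwer's theorem.
The same applies to $\alpha^0\mapsto a(T)/T$, which proves existence.

Let $a^*,b^*$ be the counts of the crossed plan. Outside the support of $b(T)$, both
$\beta$ and $\beta^*$ vanish almost everywhere. On that support $\beta^*$ is positive. We
restrict vectors to these coordinates and put $\theta_j=\log(\beta^*_j/q^0_j)$. Since
$(p^*,\beta^*)$ is a replicator orbit, $\dot\theta$ differs from $A^\top p^*$ by a multiple
of the all-ones vector. The entries of $b-b^*$ sum to zero, so
\begin{align*}
 \KL(\beta\|q^0)-\KL(\beta^*\|q^0)&=\KL(\beta\|\beta^*)+\theta\cdot(\beta-\beta^*),\\
 \psi(b)-\psi(b^*)&=\KL(p^*\|p)+\dot\theta\cdot(b-b^*).
\end{align*}
The last terms of these two lines add up to the derivative of $\theta\cdot(b-b^*)$, which
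vanishes at times $0$ and $T$. The same computation for $\alpha$, together with
\eqref{eq:split}, gives \eqref{eq:pyth}. If two crossed plans have the same final counts,
then \eqref{eq:pyth} shows first that their costs agree and then that the plans agree.
\end{proof}

\paragraph{From plans to the discrete process.}
A large-deviation principle on a fixed time interval does not determine the eventual
outcome. We use instead an inequality that holds at every horizon. Let $a_n$ and $b_n$ be
$\epsilon$ times the vectors of action counts before step $n$, and put
\[
 R_N=\tfrac12\bigl(\psi(b_N)+\chi(a_N)\bigr)-\epsilon\sum_{n<N}A_{i_nj_n}.
\]

\begin{lemma}\label{lem:upper}
Let $B=A$, $\epsilon>0$ and $N\ge1$. If $\Cost^*$ is the cost of the crossed plan of length
$N\epsilon$ with final counts $(a,b)$, then
\[
 \mathbb E\bigl[e^{-R_N}\mathbf 1\{(a_N,b_N)=(a,b)\}\bigr]\le e^{-\Cost^*/\epsilon}.
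\]
\end{lemma}
\begin{proof}
Fix a sequence of $N$ action pairs with counts $(a,b)$, and let $P$ be its probability.
Since
\[
 a_{n+1}^\top Ab_{n+1}-a_n^\top Ab_n
 =\epsilon(Ab_n)_{i_n}+\epsilon(A^\top a_n)_{j_n}+\epsilon^2A_{i_nj_n},
\]
we have
\[
 \epsilon\log P=a^\top Ab+\epsilon\sum_{n<N}
 \bigl[\log(p^0_{i_n}q^0_{j_n})-\psi(b_n)-\chi(a_n)-\epsilon A_{i_nj_n}\bigr].
\]
Let $\Cost$ be the cost of the plan that plays $(i_n,j_n)$ throughout
$[n\epsilon,(n+1)\epsilon)$. In \eqref{eq:split}, the trapezoidal rule overestimates the
integrals of the convex functions $\psi$ and $\chi$, and $\psi(0)=\chi(0)=0$. This gives
\[
 \Cost+\epsilon\log P\le\epsilon R_N.
\]
Let $\bar\alpha^n,\bar\beta^n$ be the averages of $\alpha^*,\beta^*$ over
$[n\epsilon,(n+1)\epsilon]$. By \eqref{eq:pyth} and Jensen's inequality,
\[
 \Cost\ge\Cost^*-\epsilon\sum_{n<N}\log\bigl(\bar\alpha^n_{i_n}\bar\beta^n_{j_n}\bigr).
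\]
Thus $Pe^{-R_N}\le e^{-\Cost^*/\epsilon}\prod_n\bar\alpha^n_{i_n}\bar\beta^n_{j_n}$. The
product is a probability distribution on sequences, so summing proves the claim.
\end{proof}

A game is \emph{nondegenerate} if no mixed strategy has more pure best responses than it has
actions in its support. This holds for almost every potential matrix.

\begin{theorem}\label{thm:potential}
Consider a nondegenerate two-player exact potential game and any interior initial state.
For every strict pure equilibrium $s$,
\[
 \lim_{\epsilon\to0}\,(-\epsilon\log\Pr(\to s))=V(s)
 =\inf_{\alpha^0,\beta^0,T}\int_0^T\bigl[\KL(\alpha\|p)+\KL(\beta\|q)\bigr]d\tau,
\]
where the infimum is over the crossed plans \eqref{eq:crossed} with
$(p(T),q(T))\in\basin(s)$. The basin may be replaced by any subset of it that contains all
interior states near $s$, such as a capture region. Moreover,
\[
 \lim_{\epsilon\to0}\,(-\epsilon\log f_\epsilon)=\min_{s\ne(t,u)}V(s),
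\]
where $s$ ranges over strict pure equilibria, $\min\emptyset=+\infty$ and
$\log0=-\infty$.
\end{theorem}
\begin{proof}
A plan ending in $\basin(s)$ can be prolonged at no cost into any neighbourhood of $s$.
Proposition~\ref{prop:crossed} then gives a crossed plan with the same final state and no
larger cost. This proves the statements about the infimum.

Call an event \emph{negligible} if $\epsilon$ times the logarithm of its probability tends to
$-\infty$. Let $N=\lfloor\epsilon^{-5/2}\rfloor$. By Lemma~\ref{lem:lock} in the appendix,
outside a negligible event the process converges to a strict pure equilibrium whose basin
contains the state at step $N$. Next,
\[
 R_{n+1}-R_n=\tfrac12\log\sum_ip_i(n)e^{\epsilon A_{ij_n}}
 +\tfrac12\log\sum_jq_j(n)e^{\epsilon A_{i_nj}}-\epsilon A_{i_nj_n}.
\]
These increments are $O(\epsilon)$, and their conditional means are $O(\epsilon^2)$. The
Azuma--Hoeffding inequality gives $\Pr(R_N>\epsilon^{-7/8})\le\exp(-c\epsilon^{-5/4})$, so
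this event is also negligible.

There are at most $(N+1)^{|I|+|J|}$ values of $(a_N,b_N)$. Those whose state lies in
$\basin(s)$ have $\Cost^*\ge V(s)$. By Lemma~\ref{lem:upper}, the probability $\Pr(\to s)$ is
at most
\[
 (N+1)^{|I|+|J|}\exp\bigl(\epsilon^{-7/8}-V(s)/\epsilon\bigr)
\]
plus the probability of a negligible event. Lemma~\ref{lem:lower} supplies the matching lower
bound. Finally, $f_\epsilon-\sum_{s\ne(t,u)}\Pr(\to s)$ is the probability of a negligible
event.
\end{proof}

\begin{remark}[The cost is again an area]\label{rem:symplectic}
Suppose that $A$ is square and invertible and that $\alpha^0,\beta^0$ are interior. The
strategies $p,q,\alpha,\beta$ of a crossed plan have score vectors
\[
 x=\log p^0+Ab,\quad y=\log q^0+A^\top a,\quad
 x'=\log\alpha^0+A\!\int_0^\tau\! q,\quad y'=\log\beta^0+A^\top\!\!\int_0^\tau\! p.
\]
The functions $\log\sum_ie^{x_i}$ and $\log\sum_je^{y'_j}$ start at zero and both have
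derivative $p^\top A\beta$, so they agree. The same is true for $x'$ and $y$. The normalizing
terms in the cost therefore cancel, and
\[
 \Cost=\int_0^T\bigl[\dot y^\top A^{-1}(x'-x)+(y'-y)^\top A^{-1}\dot x\bigr]d\tau
 =\oint y^\top A^{-1}dx.
\]
The last equality is an integration by parts. The loop runs forward along the orbit $(x,y')$
and backward along the orbit $(x',y)$, and at each end it is closed by two segments through
$(x,y)$. So the cost is the symplectic area between the two orbits, for the form that makes
the score dynamics Hamiltonian (compare \cite{Hofbauer}).
\end{remark}

\section{Example: pure coordination with any number of actions}\label{sec:example}
This section evaluates the exponent of Theorem~\ref{thm:potential} in closed form for a
family of games with arbitrarily many equilibria.

\begin{proposition}\label{prop:pure}
Let $A=B$ be the $d\times d$ identity matrix, with $d\ge2$ and target $(1,1)$. Suppose that
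$q^0=p^0$ and $p^0_1>p^0_2\ge\dots\ge p^0_d>0$. Then
\[
 \lim_{\epsilon\to0}\,(-\epsilon\log f_\epsilon)=\Bigl(\log\frac{p^0_1}{p^0_2}\Bigr)^2.
\]
\end{proposition}
\begin{proof}
Every pure best response lies in the opponent's support, so the game is nondegenerate and
Theorem~\ref{thm:potential} applies.

Fix $k\ne1$, and first consider a symmetric plan $(\beta,\beta)$, along which $q=p$. Put
$z=\log(p_1/p_k)$, and let $\tilde p$ be $p$ with coordinates $1$ and $k$ exchanged. Since
$\dot z=\beta_1-\beta_k$,
\begin{equation}\label{eq:reflect}
 2\KL(\beta\|p)=2\KL(\beta\|\tilde p)-\frac{d}{d\tau}z^2.
\end{equation}
A symmetric plan along which $z$ reaches zero therefore costs at least $z(0)^2$.

Now take any plan ending in $\basin(k,k)$, and prolong it at no cost until $p_k>p_1$ and
$q_k>q_1$. By \eqref{eq:split},
\[
 \Cost(\alpha,\beta)=\tfrac12\Cost(\alpha,\alpha)+\tfrac12\Cost(\beta,\beta)
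 +\tfrac12|a(T)-b(T)|^2.
\]
Both symmetric plans end with $z<0$. Hence
$V(k,k)\ge\log^2(p^0_1/p^0_k)\ge\log^2(p^0_1/p^0_2)$.

For the reverse bound, take $k=2$ and $\alpha=\beta=\tilde p$. Then
$\dot z=-p_1(1-e^{-z})$, so $z$ stays positive. For $i\ge3$, the derivative of
$\log(p_2/p_i)$ is $p_1-p_i$, so the inequality $p_2\ge p_i$ persists. Thus $p_1\ge1/d$ and
$z\to0$. By \eqref{eq:reflect}, the cost never exceeds $z(0)^2$. Once $z<\rho$, let both
players use action $2$ for time $\rho$, at cost $O(\rho)$. Now $p=q$, and $p_2$ is the unique
largest coordinate. Under $\phi$, each $\log(p_2/p_i)$ then grows at rate $p_2-p_i$ and tends
to infinity, so the state lies in $\basin(2,2)$. Let $\rho\to0$.
\end{proof}

\section{Limitations}
\begin{itemize}
\item The exact results concern exponents for a fixed initial state. Prefactors are not
determined.
\item With more than two actions, Theorem~\ref{thm:area} is a one-sided bound, and it says
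nothing outside the capture region. With two actions and no exact potential, the exponent is
located only within the factor $\max\{\omega_r/\omega_c,\omega_c/\omega_r\}$.
\item The infimum in Theorem~\ref{thm:potential} has $|I|+|J|-1$ parameters, but its horizon
is unbounded. We give no algorithm with an error guarantee for it. In general bimatrix games,
even deterministic basin probabilities can be noncomputable \cite{Hirota2}.
\item We treat two players who observe the whole payoff vector against the sampled action.
Bandit feedback and additional observation noise are not covered.
\end{itemize}

\appendix
\section{A time by which the outcome is decided}\label{sec:lock}
This appendix proves the estimate that reduces Theorem~\ref{thm:potential} to a polynomial
horizon. We use the following standard consequences of nondegeneracy \cite{vonStengel}. There
are finitely many Nash equilibria. In each of them, the two supports have equal size and all
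unused actions are strictly worse. Each equilibrium strategy is the only vector on its support,
with sum one, that makes the opponent indifferent on the opposing support.

\begin{lemma}\label{lem:lock}
Let the game $B=A$ be nondegenerate, fix an interior initial state, and put
$N=\lfloor\epsilon^{-5/2}\rfloor$. Outside a negligible event, there is a strict pure
equilibrium $s$ such that $(p(N),q(N))\in\basin(s)$ and $(p(n),q(n))\to s$.
\end{lemma}
\begin{proof}
Put $H=\epsilon^{-9/8}$ and $n_0=\lceil\epsilon^{-9/4}\rceil$. A small $\rho>0$ will be fixed
at the end. The constants $c,C$ do not depend on $\rho$ or $\epsilon$, and $\epsilon$ is taken
small in terms of $\rho$. Except with probability $N(|I|+|J|)e^{-H}$, every action drawn before
step $N$ had probability at least $e^{-H}$ when it was drawn. We discard the exceptional event.

\emph{Step 1: the empirical frequencies linger near an equilibrium.}
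Let $\bar p_n=a_n/(n\epsilon)$ and $\bar q_n=b_n/(n\epsilon)$, and put
\[
 \Phi_n=\bar p_n^\top A\bar q_n,\qquad
 g_n=\max_i(A\bar q_n)_i+\max_j(A^\top\bar p_n)_j-2\Phi_n\ge0.
\]
The update rule gives
\begin{equation}\label{eq:deficit}
 \log p_i(n)\le C-n\epsilon\bigl[\max_{i'}(A\bar q_n)_{i'}-(A\bar q_n)_i\bigr],
\end{equation}
and similarly for $q$. For $n_0\le n<N$, the drawn actions are therefore within
$O(\epsilon^{1/8})$ of being best responses to $(\bar p_n,\bar q_n)$. Expanding $\Phi_{n+1}$
yields $\Phi_{n+1}-\Phi_n\ge(g_n-O(\epsilon^{1/8}))/(n+1)$. Since $\Phi_n$ is bounded, for every
fixed $K$ and small $\epsilon$ we obtain
\[
 \sum_{n_0\le n<3^Kn_0}\frac{g_n}{n+1}\le C,
\]
with $C$ independent of $K$. By compactness, there is $\gamma>0$ such that $g_n<\gamma$ forces
$(\bar p_n,\bar q_n)$ to be within $\rho$ of an equilibrium. Since $|g_{n+1}-g_n|\le C/n$, each
interval $[3^kn_0,3^{k+1}n_0]$ on which $g_n$ reaches $\gamma$ contributes at least a fixed
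positive amount to the sum. Choose $K=K(\rho)$ large. Then, for some $n_1=3^kn_0$ with $k<K$,
the frequencies stay within $\rho$ of the set of equilibria throughout $[n_1,3n_1]$.

For small $\rho$, they stay near a single equilibrium $(\hat p,\hat q)$, with supports $S,S'$.
By \eqref{eq:deficit}, actions outside the supports have probability at most
$C\exp(-c\epsilon^{-5/4})<e^{-H}$ on this interval, so they are not drawn there.

\emph{Step 2: a pure equilibrium decides the outcome.}
If $(\hat p,\hat q)$ is a pure profile $s$, it is strict, and at step $n_1$ all log ratios in
its favour exceed $c\epsilon^{-5/4}$. From any such state, the probability that a profile other
than $s$ is ever played is at most $C\sum_{n\ge0}\exp(-c\epsilon^{-5/4}-c\epsilon n)$. A union
bound over the finitely many choices of $n_1$ and $s$ gives the conclusion in this case. It
remains to exclude $|S|=|S'|\ge2$.

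\emph{Step 3: an increasing quantity at a mixed equilibrium.}
Fix such an equilibrium. Let $\tilde A$ be the $S\times S'$ block of $A$, with
$\hat p^\top A\hat q$ subtracted from every entry. Its right and left kernels are spanned by
$\hat q$ and $\hat p$. Hence $\tilde A\ne0$, and the formula
$\langle\tilde Ab,\tilde A^\top a\rangle=a^\top\tilde Ab$ defines a bilinear form on
$\hat p^\perp\times\hat q^\perp$. For $i\in S$ and $j\in S'$, set
\begin{gather*}
 \mathbf x_n(i)=\log\frac{p_i(n)}{\hat p_i}+\KL(\hat p\|p(n)),\qquad
 \mathbf y_n(j)=\log\frac{q_j(n)}{\hat q_j}+\KL(\hat q\|q(n)),\\
 Q_n=\langle\mathbf x_n,\mathbf y_n\rangle,\qquad D_n=\KL(\hat p\|p(n))+\KL(\hat q\|q(n)).
\end{gather*}
Here $\mathbf x_n\in\hat p^\perp$ and $\mathbf y_n\in\hat q^\perp$. Moreover,
\begin{equation}\label{eq:coercive}
 \KL(\hat p\|p(n))\ge\log\sum_{i\in S}\hat p_ie^{\mathbf x_n(i)}
 \ge c\min\{|\mathbf x_n|^2,|\mathbf x_n|\},
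\end{equation}
and likewise for $\mathbf y_n$. Thus $|Q_n|\le C(1+D_n)^2$. When $(i_n,j_n)\in S\times S'$, the
vector $\mathbf x_n$ gains $\epsilon$ times column $j_n$ of $\tilde A$, and $\mathbf y_n$ gains
$\epsilon$ times row $i_n$. In that case
\begin{equation}\label{eq:Qstep}
 Q_{n+1}-Q_n=\epsilon\bigl(\mathbf x_n(i_n)+\mathbf y_n(j_n)\bigr)+\epsilon^2\tilde A_{i_nj_n}.
\end{equation}
We claim that there is $c_0>0$ with the following property. Outside a negligible event, whenever
$m<m'\le N$ and all draws at steps $m\le n<m'$ lie in $S\times S'$,
\begin{equation}\label{eq:Qgrowth}
 Q_{m'}-Q_m\ge\epsilon\sum_{m\le n<m'}\bigl(\tfrac12D_n+c_0\epsilon\bigr)-\epsilon H.
\end{equation}

Fix $m,m'$, put $\ell=m'-m$, and condition on the draws before step $m$. Let $\hat{\mathbb E}$
refer to the law under which the next $\ell$ pairs are independent with distribution
$\hat p\otimes\hat q$. By \eqref{eq:Qstep}, on sequences in $S\times S'$ the true law has density
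\[
 \exp\Bigl(\frac{Q_{m'}-Q_m}\epsilon-\sum_nD_n-\epsilon\sum_n\tilde A_{i_nj_n}\Bigr)
\]
with respect to this one. Under $\hat{\mathbb E}$, the variables $\tilde A_{i_nj_n}$ are
independent, bounded and centred. By the Cauchy--Schwarz inequality and Hoeffding's lemma, the
probability that the draws lie in $S\times S'$ and \eqref{eq:Qgrowth} fails is at most
\begin{equation}\label{eq:violation}
 e^{-H+c_0\epsilon\ell+C\epsilon^2\ell}\bigl(\hat{\mathbb E}\,e^{-\sum_nD_n}\bigr)^{1/2}.
\end{equation}

Under the same law, some coordinate of $\mathbf x_n/\epsilon$ is a centred random walk with a
fixed nonzero step distribution. Divide the steps into blocks of length $3\lceil1/\epsilon\rceil$,
and measure the displacement of that coordinate of $\mathbf x_n$ from the start of a block. By
Donsker's theorem, with probability at least $c$, the displacement has absolute value below
$\sqrt\epsilon$ throughout the first third and exceeds $3\sqrt\epsilon$ throughout the last third.
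Whatever the starting value, $|\mathbf x_n|\ge\sqrt\epsilon$ then holds throughout one of these two
thirds. By \eqref{eq:coercive}, the sum of $D_n$ over the block is at least $c$. These events are
independent across blocks, so $\hat{\mathbb E}e^{-\sum_nD_n}\le Ce^{-c_1\epsilon\ell}$ for some
$c_1>0$. With $c_0=c_1/4$, the bound \eqref{eq:violation} is at most $Ce^{-H}$. A union bound over
$m,m'$ proves the claim. We discard the exceptional events of all mixed equilibria.

\emph{Step 4: the frequencies cannot linger near a mixed equilibrium.}
Suppose that the equilibrium in Step~1 is mixed. Since $A\hat q$ is constant on $S$ and
$|\bar q_n-\hat q|\le\rho$, we have $|\mathbf x_n|\le C\rho n_1\epsilon$ on $[n_1,3n_1]$. The same
holds for $\mathbf y_n$, so
\begin{equation}\label{eq:Qsmall}
 |Q_n|\le C\rho^2(n_1\epsilon)^2,\qquad n_1\le n\le3n_1.
\end{equation}
Assume first that $Q_{2n_1}\ge0$, and put $Z_n=\epsilon\sum_{2n_1\le m<n}(D_m/2+c_0\epsilon)$. For
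$5n_1/2\le n\le3n_1$, we have $Z_n\ge c\epsilon^{-1/4}$, whereas $\epsilon H=\epsilon^{-1/8}$. So
\eqref{eq:Qgrowth} gives $Q_n\ge Z_n/2$, and hence $D_n\ge c\sqrt{Z_n}$. Thus
$Z_{n+1}-Z_n\ge c\epsilon\sqrt{Z_n}$, which makes $\sqrt{Z_n}$ grow by at least $c\epsilon$ per step.
It follows that $Q_{3n_1}\ge c(n_1\epsilon)^2$.

If $Q_{2n_1}<0$, use $Z_n=\epsilon\sum_{n\le m<2n_1}(D_m/2+c_0\epsilon)$ for $n_1\le n\le3n_1/2$. Now
\eqref{eq:Qgrowth} gives $-Q_n\ge Z_n/2$, and the same argument, run backward in $n$, gives
$-Q_{n_1}\ge c(n_1\epsilon)^2$. Both conclusions contradict \eqref{eq:Qsmall} once $\rho$ is fixed
small enough.
\end{proof}

\end{document}
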